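# OPIT Revisited: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online power iteration via thresholding (OPIT) tracks a sparse principal subspace from streaming data. Its published convergence theorem cannot be proved at full strength, because it is false. We give three counterexamples, each valid both for the published recursion and for the exact power recursion that it approximates. We then prove a corrected theorem from two short lemmas, for a sparse basis with condition number at most 1.1. For the exact recursion, the published sample bound, initial condition and conclusion survive under three further hypotheses. The threshold must cover all active rows without being too large, the blocks must be large enough, and their number must be at least logarithmic in the inverse accuracy. For the published recursion, the same threshold and initial conditions give error $O(t^{-1/2})$. That result needs a noise amplitude of at most a third of the signal amplitude, and it holds up to a finite horizon whose logarithm enters the required block size.

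**Index Terms**—Sparse subspace tracking, power iteration, hard thresholding, convergence, counterexamples.

## I. INTRODUCTION

Sparse subspace tracking estimates, from a stream of noisy vectors, a low-dimensional subspace that has a sparse basis. Le, Abed-Meraim, Linh Trung and Hafiane [1] proposed OPIT for this task. Each update performs an approximate power step, keeps the $k$ largest entries of every column, and orthonormalizes. Their Theorem 1 asserts that a good initial subspace and enough samples guarantee any prescribed accuracy.

That assertion fails for three separate reasons. A basis of the correct subspace can have dense columns, which thresholding then damages. Many samples do not imply many iterations. Finally, a small first block can erase the initialization for good.

*Contributions:* Proposition 1 turns these observations into counterexamples, so what we prove is necessarily a corrected statement. Theorem 1(a) recovers the published conclusion for the exact recursion, with one added hypothesis for each failure. Theorem 1(b) treats the recursion that OPIT actually runs, at a restricted noise level and over a finite horizon.

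The argument in [1] has four lemmas. It compares the QR factors of the thresholded and unthresholded matrices. We instead compare the thresholded matrix with the projection of the unthresholded one onto the true subspace. This needs no QR perturbation theory and reduces part (a) to a linear recurrence.

*Paper Organization:* Section II reviews earlier work. Sections III and IV fix the model and the two recursions. Section V states the published claim and proves the corrected theorem. Section VI gives the counterexamples, and Section VII concludes. Table I collects the notation.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm; Frobenius norm |
| $s_{\min}(M)$ | smallest singular value of $M$ |
| $M_{\mathcal L}$ | rows of $M$ with indices in $\mathcal L$ |
| $e_j$ | $j$-th coordinate vector |
| $\Vert\xi\Vert_{L^p}$ | $(\mathbb E\vert\xi\vert^p)^{1/p}$ |
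| $\lesssim$ | at most, up to a universal factor |

## II. RELATED WORKS

In the batch setting, thresholded power steps were analyzed by Yuan and Zhang [2] for one vector, and by Ma [3] and Wang, Lu and Liu [4] for subspaces. Liu and Aravkin [5] study column-wise truncation followed by QR, in the Frobenius distance. Their general bound has a truncation term that does not vanish with the noise.

In the streaming setting, Hardt and Price [6] analyze noisy power iterations, and Yang and Xu [7] truncate whole rows. The closest result to our part (a) is that of Belomestny and Krymova [8]. They iterate with the running sample covariance after an initial batch and obtain a one-step inequality of the same shape as (11) below. Their method thresholds at a prescribed magnitude, and their proof passes through an oracle sequence. Without thresholding, the OPIT update has the form of Strobach's low-rank adaptive filter [9].

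Our tools are known. The golden-ratio bound for hard thresholding is due to Shen and Li [10], and we reprove the version we need. The projection step in Lemma 1 is the standard device behind Wedin's $\sin\theta$ theorem [11]. Restricting the noise to a few rows follows [2]. Obtaining time-uniform bounds from reverse submartingales follows Manole and Ramdas [12].

## III. PROBLEM FORMULATION

We observe independent vectors $x_i=Aw_i+n_i\in\mathbb R^n$, where $A\in\mathbb R^{n\times r}$ is fixed and $r<n$. The vectors $w_i\sim\mathcal N(0,\sigma_w^2I_r)$ and $n_i\sim\mathcal N(0,\sigma_n^2I_n)$ are independent. Rescaling the data does not change the iterates, so we take $\sigma_w=1$ and write $\sigma=\sigma_n/\sigma_w$. The covariance is then $C=AA^\top+\sigma^2I$.

Let $Q$ be an orthonormal basis of the range of $A$, and put $P_\perp=I-QQ^\top$. Let $\mathcal J$ be the set of nonzero rows of $A$. For an estimate $U_t\in\mathbb R^{n\times r}$ with orthonormal columns, define

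$$d_t=\sin\theta(A,U_t)=\|P_\perp U_t\|,\qquad f_t=\|P_\perp U_t\|_F .$$

We use the standard relations $d_t=\|QQ^\top-U_tU_t^\top\|$, $s_{\min}(Q^\top U_t)=\sqrt{1-d_t^2}$ and $d_t\le f_t\le\sqrt r\,d_t$.

## IV. THE OPIT RECURSIONS

The samples arrive in blocks $X_t\in\mathbb R^{n\times W}$, and the forgetting factor is 1. Put

$$B_t=W^{-1}X_tX_t^\top,\qquad C_t=t^{-1}(B_1+\dots+B_t).$$

The operator $\tau(\cdot,k)$ keeps the $k$ entries of largest modulus in each column and sets the others to zero. Starting from an orthonormal $U_0$, the iterate $U_t$ is the Q-factor of $\tau(S_t,k)$. Up to an irrelevant scalar, $S_t$ is defined in [1] in two ways:

$$S_t=C_tU_{t-1},\tag{E}$$

$$S_t=S_{t-1}E_{t-1}+B_tU_{t-1},\qquad E_t=U_{t-1}^\top U_t,\qquad S_0=0,\ E_0=0.\tag{R}$$

The exact recursion (E) is equation (7) of [1]. Its approximation (R) is what Algorithm 1 of [1] runs. The convergence theorem there is stated for (R), but its lemmas involve only $C_t$ and $U_{t-1}$, as suits (E). We therefore treat both.

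## V. CONVERGENCE ANALYSIS

The standing assumptions are those of [1].

**(A1)** $\|A\|=1$, every column of $A$ has $k_0\le\sqrt{n/\log n}$ nonzero entries, and the condition number of $A$ is at most $1.1$. (In [1] this last bound is an unspecified constant close to one.)

**(A2)** The data follow the Gaussian model of Section III, with $\sigma\le1$.

Throughout, $0<\delta\le1/2$ and $\epsilon>0$.

**Published claim** ([1, Theorem 1]). *Assume (A1), (A2) and $k=k_0$. For a universal constant $K$, suppose that*

$$T\ge\frac{K\log(2/\delta)}{W\epsilon^2}\Big(\sqrt r+(\sigma^2+2\sigma)\sqrt n\Big)^2,\tag{1}$$

$$\max\{d_0,\epsilon\}\le\Big(\frac{3-2\sqrt2}{r+2\sqrt r(\sqrt2-1)}\Big)^{1/2}.\tag{2}$$

*Then $d_t\le\epsilon$ for all $t\ge T$, with probability exceeding $1-\delta$.*

Section VI disproves this claim. For the corrected version, we let the threshold be any integer $k$ satisfying

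$$|\mathcal J|\le k\le \frac{n}{r\log n}.\tag{H1}$$

In particular $r\le k$, since $A$ has rank $r$. Define

$$\|Y\|_{[k]}=\sqrt r\max_{|\mathcal L|\le2k}\|Y_{\mathcal L}\|,\qquad Z(M)=\|M-C\|+\|P_\perp MQ\|_{[k]},$$

$$m(\delta)=\sigma^2n+r\log(2/\delta),\qquad \varphi=\tfrac{1+\sqrt5}{2}<1.619 .$$

Note that $\|YV\|_{[k]}\le\|Y\|_{[k]}\|V\|$. Since $P_\perp CQ=0$, the quantity $Z(M)$ is a norm of $M-C$.

The matrix $\Lambda=Q^\top CQ$ satisfies $Q^\top C=\Lambda Q^\top$. With $\lambda=s_{\min}(\Lambda)$, assumptions (A1) and (A2) give

$$\lambda\ge\tfrac1{1.21}+\sigma^2,\qquad \|\Lambda\|=1+\sigma^2\le1.21\lambda,\qquad \sigma^2\le0.548\lambda.\tag{3}$$

The first lemma handles thresholding and orthonormalization together.

**Lemma 1.** *Let $k\ge|\mathcal J|$, and let $S\in\mathbb R^{n\times r}$ satisfy $P_\perp S=Y+Y'$. If $U\in\mathbb R^{n\times r}$ is orthonormal and its range contains the columns of $\tau(S,k)$, then*

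$$s_{\min}(Q^\top S)\,\|P_\perp U\|_F\le\varphi\big(\|Y\|_F+\|Y'\|_{[k]}\big).\tag{4}$$

*Proof.* Let $s$ be a column of $S$, and let $\mathcal T$ be its $k$ retained indices. Put $v=QQ^\top s$ and $h=s-v$, so that $v$ vanishes outside $\mathcal J$. The set $\mathcal J\setminus\mathcal T$ has no more elements than $\mathcal T\setminus\mathcal J$, and its entries of $s$ are no larger in modulus. Also $s=h$ on $\mathcal T\setminus\mathcal J$. Hence $\|s_{\mathcal J\setminus\mathcal T}\|\le\|h_{\mathcal T}\|$.

With $x=\|h_{\mathcal J\setminus\mathcal T}\|$ and $y=\|h_{\mathcal T}\|$, we get

$$\|\tau(s,k)-v\|^2=y^2+\|v_{\mathcal J\setminus\mathcal T}\|^2\le y^2+(x+y)^2\le\varphi^2(x^2+y^2)=\varphi^2\|h_{\mathcal J\cup\mathcal T}\|^2 .$$

The last inequality holds because $\varphi^2$ is the top eigenvalue of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Since $|\mathcal J\cup\mathcal T|\le2k$, summing over the columns and using the triangle inequality gives

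$$\|\tau(S,k)-QQ^\top S\|_F\le\varphi\big(\|Y\|_F+\|Y'\|_{[k]}\big).$$

The projector $I-UU^\top$ annihilates $\tau(S,k)$. So the left side is at least

$$\|(I-UU^\top)QQ^\top S\|_F\ge\|(I-UU^\top)Q\|_F\,s_{\min}(Q^\top S).$$

Finally, $\|(I-UU^\top)Q\|_F^2=r-\|Q^\top U\|_F^2=\|P_\perp U\|_F^2$. ∎

The second lemma bounds the sampling error. It uses two standard facts.

First, let $G$ be an $a\times b$ matrix of independent standard Gaussians. For $u\ge0$, with probability at least $1-2e^{-u}$, we have $\|GG^\top/b-I\|\lesssim\sqrt{(a+u)/b}+(a+u)/b$ [13, Theorem 4.6.1 and its proof]. Integrating this tail gives, for $p\ge1$,

$$\big\|\,\|GG^\top/b-I\|\,\big\|_{L^p}\lesssim\sqrt{\frac{a+p}b}+\frac{a+p}b,\qquad \big\|\,\|G\|\,\big\|_{L^p}\lesssim\sqrt{a+b+p}.\tag{5}$$

Second, an integrable nonnegative convex function $R_N$ of the mean of $N$ i.i.d. vectors is a reverse submartingale in $N$. It therefore satisfies [12, Theorems 2 and 4]

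$$\mathbb P\Big(\sup_{N'\ge N}R_{N'}>u\Big)\le \mathbb E R_N/u\qquad(u>0).\tag{6}$$

**Lemma 2.** *Assume (A1), (A2) and (H1). Let $\hat C_N=N^{-1}\sum_{i\le N}x_ix_i^\top$. There is a universal $K_0$ such that, if $N\ge m(\delta)$, then with probability at least $1-\delta/2$,*

$$\sup_{N'\ge N}Z(\hat C_{N'})\le K_0\sqrt{m(\delta)/N}.$$

*Proof.* Put $p=\log(2/\delta)\ge1$ and $m=m(\delta)$. By (6) applied to $Z(\hat C_N)^p$, the supremum exceeds $e\,\|Z(\hat C_N)\|_{L^p}$ with probability at most $e^{-p}=\delta/2$. It thus suffices to show that $\|Z(\hat C_N)\|_{L^p}\lesssim\sqrt{m/N}$.

Write the data matrix as $Q\Lambda^{1/2}G_1+\sigma P_\perp G_2$, where $G_1$ and $G_2$ are independent standard Gaussian matrices of sizes $r\times N$ and $n\times N$. Put $F=P_\perp\hat C_NQ=\sigma P_\perp G_2G_1^\top\Lambda^{1/2}/N$. Splitting $\hat C_N-C$ into four blocks along $QQ^\top$ and $P_\perp$ gives

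$$Z(\hat C_N)\le2\|G_1G_1^\top/N-I\|+\sigma^2\|G_2G_2^\top/N-I\|+2\|F\|+\|F\|_{[k]}.$$

By (5) and $N\ge m$, the first two terms have $L^p$ norm $\lesssim\sqrt{m/N}$.

Given $G_1$, the matrix $G_2G_1^\top$ has the law of $G_3(G_1G_1^\top)^{1/2}$, where $G_3$ is an independent $n\times r$ standard Gaussian matrix. By (5), $\|G_1\|$ has $L^p$ norm $\lesssim\sqrt N$. It remains to show that $\sigma\|G_3\|$ and $\sigma\|P_\perp G_3\|_{[k]}$ have $L^p$ norm $\lesssim\sqrt m$. For the former, this is (5) again.

For the latter, $(P_\perp)_{\mathcal L}$ is a contraction of rank at most $2k$. So $\|(P_\perp G_3)_{\mathcal L}\|$ is stochastically dominated by the norm of a $2k\times r$ standard Gaussian matrix. Only the sets $\mathcal L$ of maximal size matter, and there are at most $n^{2k}$ of them. Taking $L^q$ norms with $q=p+2k\log n$, and using (H1), we obtain

$$\sigma\big\|\,\|P_\perp G_3\|_{[k]}\big\|_{L^p}\lesssim\sigma\sqrt r\;n^{2k/q}\sqrt{2k+r+q}\lesssim\sigma\sqrt{rk\log n+rp}\le\sqrt m.\qquad∎$$

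**Theorem 1.** *There is a universal constant $K$ with the following property. Assume (A1), (A2), (H1) and the initial condition (2).*

*(a) Run (E). Suppose that (1) holds, and that*

$$W\ge Km(\delta),\tag{H2}$$

$$T\ge100\log(1/\epsilon).\tag{H3}$$

*Then, with probability at least $1-\delta$, we have $d_t\le\epsilon$ simultaneously for all $t\ge T$.*

*(b) Run (R). Suppose that $\sigma\le1/3$ and $W\ge Km(\delta/H)$ for some integer $H\ge1$. Then, with probability at least $1-\delta$, we have $d_t\le0.415/\sqrt{t+1}$ simultaneously for all $t\le H$. In particular, $d_t\le\epsilon$ whenever $\epsilon^{-2}\le t\le H$.*

*Proof.* Put $\alpha=0.415$ and $\eta=10^{-3}$, and take $K=10^6\max\{1,K_0^2\}$. Note that $\sqrt{1-\alpha^2}>0.9098$. By (2),

$$f_0\le\sqrt r\,d_0\le\sqrt2-1<\alpha.\tag{7}$$

*Part (a).* Let $z_t=Z(C_t)$ and $t_0=\lceil T/2\rceil$. Condition (1) implies $t_0W\ge Km(\delta)/(2\epsilon^2)$. Apply Lemma 2 with $N=W$ and with $N=t_0W$. With probability at least $1-\delta$,

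$$z_t\le\eta\quad(t\ge1),\qquad z_t\le\epsilon/400\quad(t\ge t_0).\tag{8}$$

We have

$$P_\perp S_t=(P_\perp C_tP_\perp)(P_\perp U_{t-1})+(P_\perp C_tQ)(Q^\top U_{t-1}),\tag{9}$$

$$Q^\top S_t=\Lambda Q^\top U_{t-1}+Q^\top(C_t-C)U_{t-1}.\tag{10}$$

Suppose that $f_{t-1}\le\alpha$. By (3) and (10), $s_{\min}(Q^\top S_t)\ge\lambda\sqrt{1-\alpha^2}-\eta\ge0.908\lambda$. Apply Lemma 1, with the two terms of (9) as $Y$ and $Y'$. Using (3) again,

$$f_t\le\varphi\,\frac{(\sigma^2+z_t)f_{t-1}+z_t}{0.908\lambda}\le0.98f_{t-1}+4z_t.\tag{11}$$

Since $0.98\alpha+4\eta<\alpha$, induction from (7) shows that $f_t\le\alpha$ and (11) hold for every $t\ge1$.

For $t\ge T$, iterate (11) over the steps $t_0,\dots,t$, of which there are at least $T/2$. By (8) and (H3),

$$d_t\le f_t\le\alpha\,(0.98)^{T/2}+\frac{4}{0.02}\cdot\frac{\epsilon}{400}\le\alpha\epsilon+\frac\epsilon2<\epsilon .$$

*Part (b).* Apply Lemma 2, with $\delta/H$ in place of $\delta$, to each $C_i$ and each $B_i$ with $i\le H$. With probability at least $1-\delta$,

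$$Z(C_i)\le\eta/\sqrt i,\qquad Z(B_i)\le\eta\qquad(1\le i\le H).$$

We prove $f_t\le\alpha/\sqrt{t+1}$ by induction, starting from (7). Fix $1\le t\le H$ and assume the bound at all earlier times.

Put $\Pi_i=E_i\cdots E_{t-1}$, with $\Pi_t=I$, so that $\|\Pi_i\|\le1$. Put $V_i=Q^\top U_{i-1}\Pi_i$. Unrolling (R) gives $S_t=\sum_{i\le t}B_iU_{i-1}\Pi_i$. Insert $I=QQ^\top+P_\perp$ after $B_i$, and sum the first part by parts:

$$S_t=tC_tQV_t+\sum_{i<t}iC_iQ(V_i-V_{i+1})+\sum_{i\le t}B_iP_\perp U_{i-1}\Pi_i.\tag{12}$$

The differences are of second order in the error. Indeed, $V_i-V_{i+1}=-Q^\top(I-U_{i-1}U_{i-1}^\top)U_i\Pi_{i+1}$. Writing the projector twice gives, for $i<t$,

$$\|V_i-V_{i+1}\|\le d_{i-1}(d_{i-1}+d_i)\le2\alpha^2/i\le0.345/i .$$

Multiply (12) by $Q^\top$, and use (3) and $Q^\top CP_\perp=0$:

$$s_{\min}(Q^\top S_t)\ge t\big[(0.9098\lambda-\eta)-0.345(1.21\lambda+\eta)-\alpha\eta\big]\ge0.48\lambda t .$$

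Next multiply (12) by $P_\perp$. Call the last sum $Y$ and the rest $Y'$. The number $\Sigma_t=\sum_{i\le t}i^{-1/2}$ satisfies $\sqrt t\le\Sigma_t\le2\sqrt t-1\le2t/\sqrt{t+1}$, and

$$\|Y\|_F\le(\sigma^2+\eta)\alpha\Sigma_t,\qquad\|Y'\|_{[k]}\le\eta\sqrt t+0.345\,\eta\Sigma_t\le1.345\,\eta\Sigma_t .$$

As $\sigma\le1/3$, (3) gives $\sigma^2\le0.12\lambda$. Lemma 1 now yields

$$f_t\le\frac{2\varphi(\alpha\sigma^2+2\eta)}{0.48\lambda\sqrt{t+1}}\le\frac{0.36}{\sqrt{t+1}}\le\frac{\alpha}{\sqrt{t+1}}.\qquad∎$$

**Remark 1.** If the columns of $A$ share one support, then $r\le k_0=|\mathcal J|$ and $rk_0\log n\le k_0^2\log n\le n$. In that case (H1) holds automatically for the published threshold $k=k_0$. For an arbitrary $A$ in (A1), the threshold $k=rk_0$ satisfies (H1) whenever $r^4\log n\le n$.

**Remark 2.** Hypothesis (H2) does not involve $\epsilon$. In part (b), any horizon $H\le\exp(\sigma^2n/r)$ gives $m(\delta/H)\le2m(\delta)$. If $\lceil\epsilon^{-2}\rceil\le H$ and the smallest permitted $W$ is used, accuracy $\epsilon$ is then reached after $O(m(\delta)/\epsilon^2)$ samples. This is at most the order required by (1).

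## VI. COUNTEREXAMPLES

**Proposition 1.** *Fix any $n\ge9$, any $0<\sigma\le1$ and any constant $K$. The published claim is false for both (E) and (R). Moreover, Theorem 1(a) becomes false if any one of the conditions $|\mathcal J|\le k$, (H2) and (H3) is deleted.*

The three examples below prove this. In each, $A$ has orthonormal columns, $k=k_0$, and the upper bound in (H1) holds. Changing the signs of columns does not affect the subspaces produced, so we take triangular factors with positive diagonal.

The first two examples use a continuity argument. Fix $T$ and let $W\to\infty$. Then (1) and (H2) eventually hold, and $B_1,\dots,B_T\to C$ in probability. Thresholding is continuous where there is no tie at the cut, and QR factorization is continuous at matrices of full rank. Under these two conditions, $U_T$ converges in probability to the *population iterate*, which is computed with every $B_t$ equal to $C$.

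### A. The Threshold Does Not Cover the Active Rows

Let $r=k=2$, and put

$$A=\tfrac15[\,4e_1+3e_2,\ \ 4e_3+3e_4\,],\qquad O=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad U_0=AO,\qquad V=[e_1,e_3]\,O .$$

Then $d_0=0$, and

$$CU_0=(1+\sigma^2)U_0,\qquad CV=\tfrac45U_0+\sigma^2V,\qquad U_0^\top V=\tfrac45I .$$

For $b>0$ and $c\ge0$, we have $\tau(bU_0+cV,2)=(\tfrac45b+c)V$, with no tie at the cut. By induction, under either recursion, every population matrix $S_t$ has the form $bU_0+cV$, and $U_t=V$ for all $t\ge1$.

Hence $d_T\to3/5$ in probability for every fixed $T\ge1$. Take $\epsilon=1/5$, which satisfies (2), and take $T$ satisfying (H3). The conclusion then fails with probability tending to one.

At $t=1$ this example also contradicts Lemma 2 of [1]. The left side of that inequality tends to $3/5$, while its right side tends to zero.

### B. There Are Too Few Iterations

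Let $r=1$, $k=2$ and $\rho=\sigma^2/(1+\sigma^2)$. Put $A=(e_1+e_2)/\sqrt2$ and $A'=(e_1-e_2)/\sqrt2$. Start from $U_0=A\cos\theta_0+A'\sin\theta_0$ with $\sin\theta_0=\rho/2$ and $\theta_0$ acute. This meets (2).

The population iterates have the form $A\cos\theta_t+A'\sin\theta_t$. We show next that $0<\theta_t\le\theta_0<\pi/4$, so thresholding is inactive and has no tie.

Under (E), $\tan\theta_t=\rho^t\tan\theta_0$. Under (R), put $g_t=A^\top S_t$. Then

$$g_t=E_{t-1}g_{t-1}+(1+\sigma^2)\cos\theta_{t-1},\qquad \tan\theta_t=\Big(1-\frac{\cos\theta_{t-1}}{g_t}\Big)\tan\theta_{t-1}.$$

Thus the angles decrease and stay positive, and $\tan\theta_1=\rho\tan\theta_0$. Any product of consecutive factors $E_i=\cos(\theta_{i-1}-\theta_i)$, $i\ge1$, is at least $\cos\theta_0$. It follows that $g_t\ge t(1+\sigma^2)\cos^2\theta_0\ge t$, and so $\tan\theta_t\ge(\rho/t)\tan\theta_0$.

Fix $T$, and choose $\epsilon<\sin\theta_T$. As $W\to\infty$, conditions (1), (2), (H1) and (H2) hold, but $d_T>\epsilon$ with probability tending to one. For fixed $\sigma$, the number of blocks must therefore grow at least like $\log(1/\epsilon)$ under (E), and at least like $1/\epsilon$ under (R).

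### C. The Blocks Are Too Small

Let $r=k=W=1$ and $A=U_0=e_1$. Put $v_i=x_i(2)\,x_i$, and consider the open convex cone

$$\mathcal V=\{v:\ v(2)>|v(j)|\text{ for all }j\ne2\}.$$

The $v_i$ are i.i.d. with mean $\sigma^2e_2\in\mathcal V$. By the strong law of large numbers, there is a constant $M>0$ such that, with probability at least $1/2$,

$$Me_2+v_3+\dots+v_t\in\mathcal V\qquad\text{for all }t\ge2 .$$

The events $v_1\in\mathcal V$ and $v_2\in Me_2+\mathcal V$ have positive probability, and all three events are independent. Their intersection thus has a probability $p_0>0$ that depends only on $n$ and $\sigma$. On it, both $v_2+\dots+v_t$ and $v_1+\dots+v_t$ lie in $\mathcal V$ for every $t\ge2$.

Work on this event. Almost surely $S_1=x_1(1)x_1$ is a nonzero multiple of $v_1$, so $U_1=\pm e_2$ and $E_1=0$. By induction, for $t\ge2$,

$$S_t=\pm t^{-1}(v_1+\dots+v_t)\ \text{ under (E)},\qquad S_t=\pm(v_2+\dots+v_t)\ \text{ under (R)},$$

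and $U_t=\pm e_2$. Hence $d_t=1$ for every $t\ge1$.

Take $\delta<p_0$ and $\epsilon=1/5$. The conclusion fails however large $T$ is, although the initialization is exact and (H1) holds. This completes the proof of Proposition 1. ∎

## VII. CONCLUSIONS

The convergence theorem of [1] is false as stated. For the exact recursion, its sample bound and conclusion are restored by (H1)–(H3), and the proof reduces to one thresholding inequality, one concentration bound and a linear recurrence. For the recursion that OPIT runs, one summation by parts gives a $t^{-1/2}$ rate under (H1) and (2), with large enough blocks, $\sigma_n\le\sigma_w/3$ and a finite horizon. We have not determined whether those last two restrictions can be removed.

## REFERENCES

[1] T. T. Le, K. Abed-Meraim, N. Linh Trung, and A. Hafiane, "OPIT: A simple but effective method for sparse subspace tracking in high-dimension and low-sample-size context," *IEEE Trans. Signal Process.*, 2024.

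[2] X.-T. Yuan and T. Zhang, "Truncated power method for sparse eigenvalue problems," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] Z. Ma, "Sparse principal component analysis and iterative thresholding," *Ann. Stat.*, vol. 41, no. 2, pp. 772–801, 2013.

[4] Z. Wang, H. Lu, and H. Liu, "Nonconvex statistical optimization: Minimax-optimal sparse PCA in polynomial time," arXiv:1408.5352, 2014.

[5] H. Liu and A. Aravkin, "Analysis of truncated orthogonal iteration for sparse eigenvector problems," arXiv:2103.13523, 2021.

[6] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *Adv. Neural Inf. Process. Syst.*, vol. 27, 2014.

[7] W. Yang and H. Xu, "Streaming sparse principal component analysis," in *Proc. Int. Conf. Mach. Learn.*, 2015, pp. 494–503.

[8] D. Belomestny and E. Krymova, "Sparse constrained projection approximation subspace tracking," arXiv:1810.09298, 2018.

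[9] P. Strobach, "Low-rank adaptive filters," *IEEE Trans. Signal Process.*, vol. 44, no. 12, pp. 2932–2947, 1996.

[10] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656, 2016.

[11] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

[12] T. Manole and A. Ramdas, "Martingale methods for sequential estimation of convex functionals and divergences," arXiv:2103.09267, 2021.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
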